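\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Norm}[1]{\Big\lVert#1\Big\rVert}
\newcommand{\inp}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}

\title{A Short Proof of Optimal Robust Linear Regression\\ in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

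\maketitle

\begin{abstract}
We give a short proof of the two main theorems of Cherapanamjeri, Aras, Tripuraneni, Jordan, Flammarion and Bartlett on estimating $w^*$ from $n$ samples of $Y=\inp{X}{w^*}+\epsilon$ after an adversary has replaced an $\eta$ fraction of them. One algorithm and one analysis cover both their heavy tailed and their sub-Gaussian setting. The algorithm filters the covariates once. It then takes gradient steps in which the residuals are clipped in a way that nearly preserves their mean. The proof:
\begin{enumerate}
\item Bounds the gradient noise only at $w^*$, so it needs no uniform bound on empirical fourth moments, no minimax argument and no Gaussian rounding, and
\item Uses no semidefinite programming, and quotes only textbook probability inequalities.
\end{enumerate}
The resulting bounds are somewhat stronger than the original ones. In the heavy tailed case with condition number $\kappa$, the requirement $\eta\lesssim 1/\kappa^2$ weakens to $\eta\lesssim 1/\kappa$. In the sub-Gaussian case the error is the optimal $O(\sigma\eta\sqrt{\log 1/\eta})$.
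\end{abstract}

\section{Introduction}

A single bad observation can move the least-squares estimate arbitrarily far. The classical remedy, due to Huber~\cite{huber}, is to clip the residuals. This protects against bad responses but not against bad covariates, and efficient estimators that tolerate both in high dimension are much more recent.

We consider the model $Y=\inp{X}{w^*}+\epsilon$, where $X\in\R^d$ and the noise $\epsilon$ is independent of $X$, with mean zero and variance at most $\sigma^2$. An adversary replaces an $\eta$ fraction of the sample. Cherapanamjeri et al.~\cite{cat} treated two cases:
\begin{enumerate}
\item \textbf{Heavy Tailed Case:} for L4--L2 hypercontractive $X$ whose second moment matrix has condition number $\kappa$, they obtained error $O(\kappa\sqrt\eta\,\sigma)$ from $\tO(d/\eta)$ samples in time $\tO(\kappa nd/\eta^6)$.
\item \textbf{Sub-Gaussian Case:} for sub-Gaussian $X$ and $\epsilon$ with $\E[XX^\top]=I$, they obtained error $O(\sigma\eta\log1/\eta)$ from $\tO(d/\eta^2)$ samples in time $\tO(nd/\eta^6)$.
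\end{enumerate}

Their algorithm solves a semidefinite program at every step in order to estimate the gradient robustly. To justify this they prove that, for every unit vector $u$, the average of $\inp{X_i}{u}^2X_iX_i^\top$ over some large subset of the sample is bounded. This is the hard part of their paper. It takes a net over pairs of directions, the minimax theorem and a Gaussian rounding argument. The sub-Gaussian case then needs a second stage, with fresh samples and its own concentration lemmas.

We prove both theorems without that statement. As in Pensia, Jog and Loh~\cite{pjl}, we first filter the covariates so that their second moment is bounded, and then clip the residuals. The obstacle is that the theorems of~\cite{cat} allow both $\E X\ne0$ and asymmetric noise, so clipping creates a bias. In the heavy tailed case, clipping at level $t$ lets the outliers move the gradient by $t\sqrt\eta$ and creates a bias of up to $\sigma^2/t$. Balancing the two gives only $\sigma\eta^{1/4}$.

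Our remedy is to \emph{return what was clipped off, shared equally among all the samples}. We clip at a low level $t$, cap each removed amount at about $t/\sqrt\eta$, and add the average removed amount to every residual. An outlier now acts with strength $t$ through its own covariate, and with strength $t/\sqrt\eta$ only through a scalar average. Each route costs $O(t\sqrt\eta)$ in total. Because the noise is independent of $X$, the bias at $w^*$ depends only on the mean of the modified residuals, and that mean has been nearly restored. Away from $w^*$ no concentration of the gradient is needed: clipping is monotone and leaves most residuals alone, which is enough for each step to make progress.

\subsection{Related work}

Robust gradient estimation was introduced in~\cite{psbr,sever} and is the basis of~\cite{cat}. Jambulapati, Li, Schramm and Tian~\cite{jlst} reduced the running time in the heavy tailed case to $\tO(\sqrt\kappa\,nd)$. This is faster than our algorithm in $\kappa$, but the proof imports the deterministic conditions of~\cite{cat}. Oliveira, Rico and Thompson~\cite{ort} allow the noise to depend on $X$.

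The closest work, and the simplest earlier approach we know, is~\cite{pjl}. The plan of filtering the covariates and then running Huber regression is theirs, and it was developed further in~\cite{sf,ln}. They obtain the rates $\sqrt\eta$ and $\eta\sqrt{\log1/\eta}$ in polynomial time for centered, well-conditioned covariates, quoting a filtering theorem~\cite{dk} and a stability theorem~\cite{dkp}. This does not give the theorems of~\cite{cat}. In particular, centering cannot be arranged by subtracting pairs of samples: for $X\equiv1$, which is the instance behind the lower bounds of~\cite{cat}, the differences carry no information about $w^*$.

Several other ingredients are also known. It is classical that asymmetric independent noise biases only the intercept of an M-estimator~\cite{cw}, and Wang et al.~\cite{wzzz} use this to fit slopes and intercept with separate Huber thresholds. Gradient descent with an adaptive clipping level for the residuals appears in~\cite{ljkos}, for corrupted responses. Our curvature condition is the small-ball condition of Koltchinskii and Mendelson~\cite{km}. Our filter combines randomized outlier removal~\cite{dkklms,dk} with the matrix-power potential of~\cite{dkklt,jlst}, which rests on a trace inequality from~\cite{jlt}; see also~\cite{dkpp}. We claim no novelty for the filter, and we include its proof so that nothing is left to a black box. What we believe to be new is the clipping rule~\eqref{eq:psi}, which needs no designated intercept coordinate, and its analysis in Lemmas~\ref{lem:grad} and~\ref{lem:gd}.

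\paragraph{Recent Work:} A second algorithm in~\cite{jlst} attains prediction error $O(\sigma\sqrt{\kappa\eta})$ under $\eta\kappa\lesssim1$, with a number of samples quadratic in $d$. Adil, B{\l}asiok, Chen and Sridharan~\cite{abcs} reduce this number to $\tO(d/\eta^4)$ for Gaussian covariates. Both proofs rely on a uniform fourth-moment statement of the kind described above. Our argument gives the same prediction error from $\tO(d/\eta)$ samples as a by-product.

\subsection{Notation}

We write $(X_i,Y_i)$ for the clean samples, $\epsilon_i=Y_i-\inp{X_i}{w^*}$ for their noise, and $(x_i,y_i)$ for the samples held by the algorithm. Empirical averages are $\En[a_i]=n^{-1}\sum_{i=1}^na_i$, and $\norm{a}_n^2=\En[a_i^2]$ for $a\in\R^n$. Where a vector is expected, $\epsilon$ stands for $(\epsilon_1,\dots,\epsilon_n)$. We set $\Sigma=\E[XX^\top]$, $\norm{v}_\Sigma^2=v^\top\Sigma v$, and $\Sigma_A=n^{-1}\sum_{i\in A}X_iX_i^\top$ for $A\subseteq[n]$. Unmarked norms are Euclidean or spectral. We often use the following form of the Cauchy--Schwarz inequality, for scalars $a_i$ and vectors $Z_i$:
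\begin{equation}\label{eq:cs}
\norm{\En[a_iZ_i]}\le\norm{a}_n\,\norm{\En[Z_iZ_i^\top]}^{1/2}.
\end{equation}
The constants $C$, $c$ and those in $O(\cdot)$ depend only on the absolute constants in the assumptions below. Running time counts operations on real numbers. As in~\cite{cat}, the algorithm is given $\eta,\kappa,\sigma$ and a bound $W\ge\norm{w^*}$, and $\tO$ hides logarithmic factors, including $\log(2+W/\sigma)$.

\section{Main Results}

We use the corruption model and the two sets of assumptions of~\cite{cat}.

\begin{definition}
A sample $\{(x_i,y_i)\}_{i=1}^n$ is \emph{$\eta$-corrupted} if it is obtained from i.i.d.\ samples $\{(X_i,Y_i)\}_{i=1}^n$ by an adversary who sees all of them and replaces at most $\eta n$ by arbitrary values.
\end{definition}

\begin{assumption}[Heavy tailed case]\label{as:ht}
For absolute constants $\tau$ and $C_1$:
\begin{enumerate}
\item $\E\inp{X}{u}^4\le\tau(\E\inp{X}{u}^2)^2$ for all $u$.
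\item $\norm\Sigma=1$ and $\Sigma\succeq I/\kappa$.
\item $\norm{X}\le C_1\sqrt d$ almost surely.
\item $\epsilon$ is independent of $X$, $\E\epsilon=0$ and $\E\epsilon^2\le\sigma^2$.
\end{enumerate}
Moreover $\eta\le c/\kappa$ for a small enough constant $c>0$.
\end{assumption}

The last requirement is weaker than the condition $\eta\le c/\kappa^2$ in~\cite{cat}. The following statement therefore contains their main theorem.

\begin{theorem}\label{thm:ht}
Under Assumption~\ref{as:ht}, given an $\eta$-corrupted sample of size $n\ge Cd\log(2d)/\eta$, Algorithm~\ref{alg:main} runs in time $\tO(\kappa nd)$. With probability at least $0.9$ its output satisfies
\[
\norm{\hat w-w^*}\le O(\kappa\sqrt\eta\,\sigma).
\]
\end{theorem}

\begin{assumption}[Sub-Gaussian case]\label{as:sg}
For an absolute constant $\psi$ and some $\phi=O(\sigma)$:
\begin{enumerate}
\item $\Sigma=I$, and $\Prob(|\inp{X}{u}-\E\inp{X}{u}|\ge s)\le2e^{-s^2/2\psi^2}$ for all unit $u$ and all $s\ge0$.
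\item $\epsilon$ is independent of $X$, $\E\epsilon=0$, $\E\epsilon^2\le\sigma^2$, and $\Prob(|\epsilon|>s)\le2e^{-s^2/2\phi^2}$ for all $s\ge0$.
\end{enumerate}
Moreover $\eta\le c$ for a small enough constant $c>0$.
\end{assumption}

In this case $\kappa=1$. Since $|\E\inp Xu|\le1$, the uncentered marginals $\inp Xu$ are also sub-Gaussian with a constant parameter. Hence item~1 of Assumption~\ref{as:ht} holds here too, with $\tau=O(1)$.

\begin{theorem}\label{thm:sg}
Under Assumption~\ref{as:sg}, given an $\eta$-corrupted sample of size $n\ge Cd/\eta^2$, Algorithm~\ref{alg:main} runs in time $\tO(nd/\eta^2)$. With probability at least $0.9$ its output satisfies
\[
\norm{\hat w-w^*}\le O\big(\sigma\eta\sqrt{\log1/\eta}\big).
\]
\end{theorem}

This contains the sub-Gaussian theorem of~\cite{cat} and matches the lower bound given there.

\paragraph{Remark:} Two additions are proved in Appendix~\ref{ap:extra}. Averaging $\lceil\kappa\rceil$ further iterates gives prediction error $\norm{\hat w-w^*}_\Sigma=O(\sigma\sqrt{\kappa\eta})$ in Theorem~\ref{thm:ht}. Also, in both theorems it suffices to know a positive lower bound on $\sigma$, which enters the running time only logarithmically.

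\section{Algorithm}

The two cases differ only in a parameter $\delta$, which bounds the second moment that an $\eta$ fraction of the clean covariates can carry. With $C_0$ a large constant, set
\[
\delta=\begin{cases}2&\text{in the heavy tailed case,}\\ C_0\,\eta\log(1/\eta)&\text{in the sub-Gaussian case,}\end{cases}
\qquad\rho=\sqrt{\eta\delta},\qquad L=\rho/\eta\ge1.
\]
Both theorems then assert an error of $O(\kappa\rho\sigma)$. We also fix three constants and a grid of clipping levels:
\[
\beta=\frac1{2\tau},\qquad K=\frac{36}\beta,\qquad\gamma=\frac\beta{128},\qquad\cT=\{10K\sigma\cdot2^j:j=0,1,2,\dots\}.
\]

\subsection{Algorithm for Robust Linear Regression}

Let $\clip_t(s)=\max(-t,\min(s,t))$, and let $h_t=\clip_{Lt}-\clip_t$ be the capped amount that clipping removes. Both functions are $1$-Lipschitz. The function $h_t$ vanishes on $[-t,t]$ and satisfies $|h_t(s)|\le\min(|s|,Lt)$. Our clipping rule is the map $\Psi_t:\R^n\to\R^n$ given by
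\begin{equation}\label{eq:psi}
\Psi_t(r)_i=\clip_t(r_i)+\frac1n\sum_{j=1}^nh_t(r_j).
\end{equation}
Directly from the definition, $\Psi_t(0)=0$ and
\begin{equation}\label{eq:props}
\En[\Psi_t(r)_i]=\En[\clip_{Lt}(r_i)],\qquad\norm{\Psi_t(r)-\Psi_t(r')}_n\le2\norm{r-r'}_n.
\end{equation}

\begin{algorithm}[H]
\caption{Robust Linear Regression}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} samples $\{(x_i,y_i)\}_{i=1}^n$, parameters $\eta,\delta,\kappa,\sigma,W$
\State $S\gets\text{Filter}(x_1,\dots,x_n)$; set $(x_i,y_i)\gets(0,0)$ for all $i\notin S$\label{line:filter}
\State $w_0\gets0$, \quad $T\gets\big\lceil\frac{\kappa}{4\gamma^2}\log\big(2+\frac W{\rho\sigma}\big)\big\rceil$
\For{$j=0,\dots,T-1$}
\State $w_{j+1}\gets w_j+\gamma\cdot\text{Gradient Estimation}(w_j)$
\EndFor
\State \textbf{Return:} $\hat w=w_T$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Gradient Estimation}\label{alg:grad}
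\begin{algorithmic}[1]
\State \textbf{Input:} current estimate $w$
\State $r_i\gets y_i-\inp{x_i}{w}$ for all $i$
\State $t\gets$ the least element of $\cT$ such that $|r_i|>t$ for at most $n/K^2$ indices
\State \textbf{Return:} $g=\En[\Psi_t(r)_i\,x_i]$
\end{algorithmic}
\end{algorithm}

The level $t$ is an order statistic rounded up to the grid, so each step takes time $O(nd)$.

\subsection{Algorithm for Filtering the Covariates}

The filter is run once and never looks at the responses. It deletes points that are large in the directions where the current second moment is large. Its parameters are
\[
m=\lfloor\eta n\rfloor,\quad p=\lceil\log(ed)/\delta\rceil,\quad q=2p+1,\quad N=\lceil q\log(qn)\rceil,\quad k=\lceil16\log(200(n+d)N)\rceil.
\]

\begin{algorithm}[H]
\caption{Filter}\label{alg:filter}
\begin{algorithmic}[1]
\State \textbf{Input:} covariates $x_1,\dots,x_n$
\State $S\gets\{i:\norm{x_i}^2\le\delta n\}$
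\For{$N$ rounds}
\State Draw $\Gamma\in\R^{d\times k}$ with i.i.d.\ $\mathcal N(0,1/k)$ entries
\State $V\gets M^p\Gamma$, where $M=n^{-1}\sum_{i\in S}x_ix_i^\top$
\State Give each $i\in S$ the score $s_i=\norm{V^\top x_i}^2$
\While{the $\min(m,|S|)$ largest scores in $S$ sum to more than $2\delta n\norm V_F^2$}
\State Delete one of these indices from $S$, chosen with probability proportional to its score
\EndWhile
\EndFor
\State \textbf{Return:} $S$
\end{algorithmic}
\end{algorithm}

\section{Analysis under Deterministic Assumptions}\label{sec:det}

Throughout this section $I/\kappa\preceq\Sigma\preceq I$, $1/n\le\eta\le\delta\le2$, and $\rho\sqrt\kappa$ is at most a small enough constant. In particular $\eta\le\rho$ is small. We need three properties of the clean sample, which are verified in Section~\ref{sec:conc}.

\begin{assumption}\label{as:det}
The clean sample satisfies:
\begin{enumerate}
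\item[(a)] $\Sigma_{[n]}\preceq2\Sigma$, $\norm{\Sigma_{[n]}-I}\le\delta$, and $\norm{\Sigma_A}\le\delta$ whenever $|A|\le\eta n$.
\item[(b)] For every $v\in\R^d$, at least $\beta n$ indices have $|\inp{X_i}{v}|\ge\norm v_\Sigma/2$.
\item[(c)] $\norm\epsilon_n\le10\sigma$, and $\norm{\En[\Psi_t(\epsilon)_iX_i]}\le\rho t$ for every $t\in\cT$.
\end{enumerate}
\end{assumption}

\subsection{Filtering}

After filtering, the altered samples have little influence as long as their coefficients are bounded. The proof is in Appendix~\ref{ap:filter}.

\begin{lemma}\label{lem:filter}
Algorithm~\ref{alg:filter} runs in time $\tO(nd/\delta^2)$. Under Assumption~\ref{as:det}(a), the following holds with probability at least $0.98$ after line~\ref{line:filter} of Algorithm~\ref{alg:main}. There is a set $B$ with $|B|\le201\eta n$ such that $(x_i,y_i)=(X_i,Y_i)$ for all $i\notin B$, and
\begin{equation}\label{eq:res}
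\Norm{\frac1n\sum_{i\in B}a_ix_i}+\Norm{\frac1n\sum_{i\in B}a_iX_i}\le O(\rho)\qquad\text{whenever all }|a_i|\le1.
\end{equation}
\end{lemma}

\subsection{Gradient Estimation}

The next lemma is the core of the proof. It splits the output of Algorithm~\ref{alg:grad} into a vector that points towards $w^*$ and a small error.

\begin{lemma}\label{lem:grad}
Suppose Assumption~\ref{as:det} and the conclusion of Lemma~\ref{lem:filter} hold. For every $w$, with $\Delta=w^*-w$, Algorithm~\ref{alg:grad} returns $g=D+\xi$, where
\[
\inp D\Delta\ge\frac\beta8\norm\Delta_\Sigma^2,\qquad\norm D\le4\norm\Delta_\Sigma,\qquad\norm\xi\le O(\rho)\,(\sigma+\norm\Delta_\Sigma).
\]
\end{lemma}

\begin{proof}
Let $z_i=\inp{X_i}\Delta$ and let $R=\epsilon+z$ be the vector of clean residuals, so that $r_i=R_i$ for $i\notin B$. By (a) and (c),
\[
\norm z_n^2\le2\norm\Delta_\Sigma^2,\qquad\norm R_n=O(\sigma+\norm\Delta_\Sigma).
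\]
With $t$ the level chosen by the algorithm, define
\[
G=\En[\Psi_t(R)_iX_i],\qquad G_0=\En[\Psi_t(\epsilon)_iX_i],\qquad D=G-G_0,\qquad\xi=(g-G)+G_0.
\]

\emph{The level $t$.} As $\eta$ is small, $|B|\le n/(2K^2)$. By Markov's inequality, at most $n/(4K^2)$ indices have $|R_i|>2K\norm R_n$. So every grid point that is at least $2K\norm R_n$ passes the test in Algorithm~\ref{alg:grad}, and
\[
t\le\max(10K\sigma,\,4K\norm R_n)=O(\sigma+\norm\Delta_\Sigma).
\]

\emph{The error $\xi$.} By (c), $\norm{G_0}\le\rho t$. Expanding~\eqref{eq:psi} gives
\begin{align*}
g-G={}&\En[\clip_t(r_i)x_i-\clip_t(R_i)X_i]+\En[h_t(R_i)]\;\En[x_i-X_i]\\
&+\En[h_t(r_i)-h_t(R_i)]\;\En[x_i].
\end{align*}
All three differences vanish for $i\notin B$. By~\eqref{eq:res}, the first term has norm $O(\rho t)$ and the second has norm $O(\rho\norm R_n)$. In the third, the scalar factor has size at most $2Lt|B|/n=O(\rho t)$, and $\norm{\En[x_i]}\le\norm{\En[X_i]}+O(\rho)=O(1)$ by~\eqref{eq:cs} and (a). Together with the bounds on $t$ and $\norm R_n$, this bounds $\xi$.

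\emph{The vector $D$.} By~\eqref{eq:cs}, \eqref{eq:props} and (a), $\norm D\le2\norm z_n\cdot\sqrt2\le4\norm\Delta_\Sigma$. Next,
\[
\inp D\Delta=\En\big[(\clip_t(R_i)-\clip_t(\epsilon_i))\,z_i\big]+\En[h_t(R_i)-h_t(\epsilon_i)]\;\En[z_i].
\]
Let $J=\{i:|R_i|>t\text{ or }|\epsilon_i|>t\}$ and $f=|J|/n$. An index of $J$ lies in $B$, or has $|r_i|>t$, or has $|\epsilon_i|>10K\sigma$. Each of these holds for at most $n/K^2$ indices, so $\sqrt f\le2/K=\beta/18$.

In the first average, every term is nonnegative because $\clip_t$ is nondecreasing, and the terms with $i\notin J$ equal $z_i^2$. By (b), this average is at least $(\beta-f)\norm\Delta_\Sigma^2/4$. The difference $h_t(R_i)-h_t(\epsilon_i)$ vanishes for $i\notin J$ and has size at most $|z_i|$ otherwise. By Cauchy--Schwarz, the product of the other two averages therefore has size at most $\sqrt f\,\norm z_n^2$. Hence
\[
\inp D\Delta\ge\Big(\frac{\beta-f}4-2\sqrt f\Big)\norm\Delta_\Sigma^2\ge\Big(\frac\beta4-\frac94\sqrt f\Big)\norm\Delta_\Sigma^2\ge\frac\beta8\norm\Delta_\Sigma^2.\qedhere
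\]
\end{proof}

\subsection{Gradient Descent}

\begin{lemma}\label{lem:gd}
Under the hypotheses of Lemma~\ref{lem:grad}, Algorithm~\ref{alg:main} returns $w_T$ with $\norm{w_T-w^*}=O(\kappa\rho\sigma)$.
\end{lemma}

\begin{proof}
Let $\Delta_j=w^*-w_j$, so that $\Delta_{j+1}=\Delta_j-\gamma D-\gamma\xi$ with $D$ and $\xi$ as in Lemma~\ref{lem:grad}. Since $\beta=128\gamma$,
\[
\norm{\Delta_j-\gamma D}^2\le\norm{\Delta_j}^2-\Big(\frac{\gamma\beta}4-16\gamma^2\Big)\norm{\Delta_j}_\Sigma^2=\norm{\Delta_j}^2-16\gamma^2\norm{\Delta_j}_\Sigma^2.
\]
Using $\sqrt{a^2-b}\le a-b/(2a)$ and $\norm{\Delta_j}\le\sqrt\kappa\,\norm{\Delta_j}_\Sigma$, we get
\[
\norm{\Delta_j-\gamma D}\le\norm{\Delta_j}-\frac{8\gamma^2}{\sqrt\kappa}\norm{\Delta_j}_\Sigma,
\]
which also holds when $\Delta_j=0$. Because $\rho\sqrt\kappa$ is small, the part $O(\rho)\norm{\Delta_j}_\Sigma$ of $\gamma\norm\xi$ uses up at most half of this gain. Thus
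\begin{equation}\label{eq:rec}
\norm{\Delta_{j+1}}\le\norm{\Delta_j}-\frac{4\gamma^2}{\sqrt\kappa}\norm{\Delta_j}_\Sigma+O(\rho\sigma)\le\Big(1-\frac{4\gamma^2}\kappa\Big)\norm{\Delta_j}+O(\rho\sigma).
\end{equation}
Iterating gives $\norm{\Delta_T}\le e^{-4\gamma^2T/\kappa}W+O(\kappa\rho\sigma)$. The first term is at most $\rho\sigma$ by the choice of $T$.
\end{proof}

\section{Concentration}\label{sec:conc}

It remains to check Assumption~\ref{as:det}. The standard inequalities used here are stated in Appendix~\ref{ap:facts}.

\begin{lemma}\label{lem:conc}
Under the hypotheses of Theorem~\ref{thm:ht} or of Theorem~\ref{thm:sg}, Assumption~\ref{as:det} holds with probability at least $0.96$.
\end{lemma}

\begin{proof}
\emph{(a), heavy tailed case.} The matrices $\Sigma^{-1/2}X_iX_i^\top\Sigma^{-1/2}$ have mean $I$ and norm at most $C_1^2\kappa d\le C_1^2d/\eta$. By Fact~\ref{f:chernoff}, $\Sigma_{[n]}\preceq2\Sigma$ with probability at least $0.99$. The other two bounds follow from $0\preceq\Sigma_A\preceq\Sigma_{[n]}\preceq2I$, since $\delta=2$.

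\emph{(a), sub-Gaussian case.} Fact~\ref{f:sg}, applied to the whole sample with $s$ a large constant, gives $\norm{\Sigma_{[n]}-I}=O(\sqrt{d/n})\le\eta$. This implies the first two bounds. We also apply it to each of the at most $(en/m)^m$ sets $A$ of size $m=\lfloor\eta n\rfloor$, with $s^2$ a large multiple of $m\log(en/m)$. This gives
\[
\norm{\Sigma_A}\le O\Big(\frac{d+m\log(en/m)}n\Big)=O(\eta\log1/\eta)\le\delta
\]
for these sets, and hence for all smaller ones. By a union bound, the total failure probability is at most $0.01$.

\emph{(b).} The Paley--Zygmund inequality for $\inp Xv^2$ gives $\Prob(|\inp Xv|\ge\norm v_\Sigma/2)\ge9/(16\tau)$ for every $v$. Each of these events is a union of two half-spaces. Since $n\ge Cd$, Fact~\ref{f:vc} and Markov's inequality show that, with probability at least $0.99$, all their empirical frequencies are within $1/(16\tau)$ of their probabilities. The frequencies are then at least $\beta$.

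\emph{(c).} By Markov's inequality, $\norm\epsilon_n\le10\sigma$ with probability at least $0.99$. Now fix $t\in\cT$ and let $u=\Psi_t(\epsilon)$. This vector is independent of $X_1,\dots,X_n$. Let $\mu=\E X$, and note that $\norm\mu\le1$ and $\E\norm{X-\mu}^2\le d$. Conditioning on the noise and then using~\eqref{eq:props},
\[
\E\norm{\En[u_iX_i]}^2=\norm\mu^2\,\E\big[(\En[u_i])^2\big]+\frac{\E\norm{X-\mu}^2}n\,\E\norm u_n^2\le\big(\E\clip_{Lt}(\epsilon_1)\big)^2+\frac{\sigma^2}n+\frac{4\sigma^2d}n.
\]
Since $\E\epsilon_1=0$ and $t\ge\sigma$,
\[
\big(\E\clip_{Lt}(\epsilon_1)\big)^2\le\big(\E\big[|\epsilon_1|\mathbf 1\{|\epsilon_1|>L\sigma\}\big]\big)^2\le\sigma^2\,\Prob(|\epsilon_1|>L\sigma)\le\sigma^2\rho^2.
\]
For the last step, the probability is at most $L^{-2}=\eta/2$ in the heavy tailed case. In the sub-Gaussian case $L^2=C_0\log(1/\eta)$, so it is at most $2\eta^2$ once $C_0\ge4\phi^2/\sigma^2$.

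In both cases $d/n\le\rho^2$, so $\E\norm{\En[u_iX_i]}^2\le6\rho^2\sigma^2$. Summing over the grid,
\[
\E\sum_{t\in\cT}\frac{\norm{\En[\Psi_t(\epsilon)_iX_i]}^2}{\rho^2t^2}\le\frac6{100K^2}\sum_{j\ge0}4^{-j}\le0.01.
\]
So with probability at least $0.99$ every summand is at most $1$, which completes (c).
\end{proof}

\appendix

\section{Proof of Main Theorems}

\subsection{Proof of Theorems~\ref{thm:ht} and~\ref{thm:sg}}

We have $\rho\sqrt\kappa=\sqrt{2\eta\kappa}$ in the heavy tailed case and $\rho\sqrt\kappa=\eta\sqrt{C_0\log1/\eta}$ in the sub-Gaussian case. So the standing conditions of Section~\ref{sec:det} hold when $c$ is small enough. By Lemmas~\ref{lem:conc} and~\ref{lem:filter}, the hypotheses of Lemma~\ref{lem:gd} hold with probability at least $0.94$. The error is then $O(\kappa\rho\sigma)$, which is the stated bound in each case. The running time is $\tO(nd/\delta^2)+O(Tnd)$. This is $\tO(\kappa nd)$ in the first case and $\tO(nd/\eta^2)$ in the second. \qed

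\subsection{Proof of the Remark}\label{ap:extra}

Neither of the following arguments is needed for the theorems.

\emph{Prediction error.} Continue the iteration, and sum the first inequality of~\eqref{eq:rec} over $T\le j<T+\lceil\kappa\rceil$. This gives $\kappa^{-1/2}\sum_j\norm{\Delta_j}_\Sigma=O(\norm{\Delta_T}+\kappa\rho\sigma)=O(\kappa\rho\sigma)$. By convexity, the average of these iterates is within $O(\sqrt\kappa\,\rho\sigma)$ of $w^*$ in the norm $\norm\cdot_\Sigma$.

\emph{Unknown $\sigma$.} We use Lepski's method~\cite{lepski}. Given $0<\sigma_0\le\sigma$, let $\sigma_l=2^l\sigma_0$, and let $\ell$ be the first index with $\rho\sigma_\ell\ge W$. Filter once. For $l<\ell$ let $v_l$ be the result of the descent run with $\sigma_l$, and put $v_\ell=0$.

Let $l^*$ be the first index with $\sigma_{l^*}\ge\sigma$, or $\ell$ if that is smaller. Assumption~\ref{as:det} for $\sigma_l$ implies it for $\sigma_{l+1}$. Hence, with probability at least $0.94$, we have $\norm{v_l-w^*}\le e_l:=C\kappa\rho\sigma_l$ for all $l^*\le l\le\ell$. Output $v_l$ for the least $l$ such that $\norm{v_l-v_{l'}}\le2e_{l'}$ for all $l<l'\le\ell$. The index $l^*$ passes this test, so the output is within $3e_{l^*}=O(\kappa\rho\sigma)$ of $w^*$. \qed

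\section{Fast Filtering}\label{ap:filter}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Call an index \emph{bad} if the adversary changed it and \emph{good} otherwise. There are at most $m$ bad indices.

\emph{Running time.} The matrix $M$ is never formed, since it can be applied to a vector in time $O(nd)$. The scores of one round therefore cost $O(pknd)$. After sorting them, a binary tree of partial sums supports each test and each random deletion in time $O(\log n)$. The $N$ rounds take time $\tO(nd/\delta^2)$.

\emph{Few points are deleted.} By (a) for singletons, the initial pruning removes only bad indices. Any set $A$ of at most $m$ good indices has total score $n\tr(V^\top\Sigma_AV)\le\delta n\norm V_F^2$. So, whatever has happened before, each random deletion removes a bad index with probability at least $1/2$. The expected number of random deletions is therefore at most $2m$, and with probability at least $0.99$ there are at most $200m$. Let $B$ be the set of indices that are bad or deleted. Then $|B|\le201m$.

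\emph{The second moment becomes small.} In each round, apply Fact~\ref{f:jl} to the vectors $M^px_i$ and to the columns of $M^p$. By the choice of $k$, with probability at least $0.99$ we have, in every round and for all $i\in S$,
\[
\norm{M^px_i}^2\le2s_i\qquad\text{and}\qquad\norm V_F^2\le2\tr M^{2p}.
\]
Consider a round that changes $M$ to $M'\preceq M$. At its end the bad survivors have total score at most $2\delta n\norm V_F^2$. The good survivors contribute at most $\Sigma_{[n]}\preceq(1+\delta)I$ to $M'$. Hence, with $\lambda=1+9\delta$,
\[
\tr(M'M^{2p})=\frac1n\sum_{i\text{ survives}}\norm{M^px_i}^2\le(8\delta+1+\delta)\tr M^{2p}=\lambda\tr M^{2p}.
\]
If $v$ is a unit eigenvector of $M'$ with eigenvalue $\theta$, then $\theta^{2p}\le(v^\top Mv)^{2p}\le v^\top M^{2p}v$ by Jensen's inequality. Multiplying by $\theta$ and summing over an eigenbasis gives $\tr\big((M')^q\big)\le\tr(M'M^{2p})$.

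Put $F=(d^{-1}\tr M^q)^{1/q}$, and define $F'$ from $M'$ in the same way. The power mean inequality gives $d^{-1}\tr M^{2p}\le F^{q-1}$. So $(F')^q\le\lambda F^{q-1}$, that is,
\[
F'/\lambda\le(F/\lambda)^{1-1/q}.
\]
After the initial pruning, $F\le\norm M\le\delta n\le\lambda n$. After $N$ rounds, therefore, $F/\lambda\le n^{(1-1/q)^N}\le e^{1/q}$. The final matrix $M$ thus satisfies
\[
\norm M\le d^{1/q}F\le(ed)^{1/q}\lambda\le e^\delta\lambda=1+O(\delta).
\]

\emph{Conclusion.} Splitting $B$ into $201$ sets of size at most $m$ shows that $\Sigma_B\preceq201\delta I$. Once the deleted samples are set to zero,
\[
\frac1n\sum_{i\in B}x_ix_i^\top=M-\Sigma_{[n]}+\Sigma_B\preceq\big(1+O(\delta)-(1-\delta)+201\delta\big)I=O(\delta)I.
\]
By~\eqref{eq:cs}, with the $a_i$ and $Z_i$ set to zero outside $B$, both terms in~\eqref{eq:res} are at most $\sqrt{|B|/n}\cdot O(\sqrt\delta)=O(\rho)$.
\end{proof}

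\section{Probability Results}\label{ap:facts}

Besides elementary inequalities, including the Paley--Zygmund bound $\Prob(Z\ge\E Z/4)\ge\frac9{16}(\E Z)^2/\E Z^2$ for $Z\ge0$, the proof uses only the following four facts.

\begin{fact}[Matrix Chernoff bound {\cite[Theorem 5.1.1]{tropp}}]\label{f:chernoff}
If $Q_1,\dots,Q_n$ are independent positive semidefinite $d\times d$ matrices with $\E Q_i=I$ and $\norm{Q_i}\le b$, then $\Prob(\norm{\En[Q_i]}\ge2)\le d\,(e/4)^{n/b}$.
\end{fact}

\begin{fact}[{\cite[Theorem 5.39]{v12}}]\label{f:sg}
Let $\mathbf X$ be an $l\times d$ matrix with independent sub-Gaussian rows, each with second moment matrix $I$. For every $s\ge0$, with probability at least $1-2e^{-c's^2}$, all unit vectors $v$ satisfy $\big|\norm{\mathbf Xv}-\sqrt l\,\big|\le C'\sqrt d+s$. The constants $c',C'>0$ depend only on the sub-Gaussian norm of the rows.
\end{fact}

\begin{fact}[VC inequality {\cite[Theorem 8.3.23]{v18}}]\label{f:vc}
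For a class $\mathcal H$ of sets of VC dimension $\nu\ge1$ and i.i.d.\ copies $X_i$ of $X$,
\[
\E\sup_{H\in\mathcal H}\big|\En[\mathbf 1\{X_i\in H\}]-\Prob(X\in H)\big|=O(\sqrt{\nu/n}).
\]
The class of unions of two half-spaces in $\R^d$ has $\nu=O(d)$.
\end{fact}

\begin{fact}[Chernoff bound for $\chi^2_k$]\label{f:jl}
If $\Gamma\in\R^{d\times k}$ has i.i.d.\ $\mathcal N(0,1/k)$ entries and $a\in\R^d$ is fixed, then $\norm a^2/2\le\norm{\Gamma^\top a}^2\le2\norm a^2$ with probability at least $1-2e^{-k/16}$.
\end{fact}

\end{document}
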